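# Sharp Horizon Lower Bounds and Instability for Distributionally Robust $Q$-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $Q$-learning for Markov decision processes with Kullback–Leibler uncertainty sets. Wang, Si, Blanchet and Zhou (2023) bound its sample complexity by a multiple of $H^5\epsilon^{-2}$, where $H=(1-\gamma)^{-1}$. They suggest that the true exponent is 4 and that their restriction on the radius can be dropped. We prove that without the restriction the exponent 5 is optimal. For every stepsize schedule and every nearly unbiased estimator built from fresh next-state samples, $\tilde\Omega(|S||A|H^5p_\wedge^{-1}\epsilon^{-2})$ samples are needed in the worst case, where $p_\wedge$ is the minimal support probability. This rate is attained, and it exceeds the minimax rate by a factor $H$.

We also show that every unbiased estimator of bounded variance and cost makes $Q$-learning unstable on a three-state example. Constant stepsizes above order $H^{-2}$ diverge, and the stepsize $1/(1+(1-\gamma)k)$ needs $e^{\Omega(H)}$ iterations. Finally, even under the radius restriction, the published multi-level algorithm can diverge almost surely at its prescribed stepsize, because it draws its levels independently across states.

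## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) seeks policies that perform well when the deployment environment differs from the simulator. The DR Bellman operator is nonlinear in the transition law, so one sampled transition does not give an unbiased update. Liu et al. (2022) restored unbiasedness with a multi-level Monte Carlo (MLMC) estimator. Wang, Si, Blanchet and Zhou (2023a), henceforth WSBZ, made its expected cost constant. For a Kullback–Leibler (KL) ball of radius $\delta$, they state the sample complexity $\tilde O(|S||A|H^5\epsilon^{-2}p_\wedge^{-6}\delta^{-4})$ under the restriction
$$p_\wedge\ge 2(1-e^{-\delta}).\tag{1}$$

Several features of this result look like artifacts of its proof. Classical $Q$-learning has horizon exponent 4, and 3 when there is one action. It is stable for all stepsizes in $[0,1]$, whereas WSBZ require stepsizes of order $H^{-2}$ or less. WSBZ expect that (1) is unnecessary and that the exponent is 4, and they ask for a lower bound. We therefore study the following question:

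*Can a better analysis, stepsize or Bellman estimator make DR $Q$-learning as efficient and as stable as classical $Q$-learning?*

### 1.1 Our Contributions

The answer is negative, and all our examples have a single action.

- **The exponent 5 is optimal (Theorem 1).** The lower bound allows arbitrary stepsize schedules, batch sizes, stopping rules and shared randomness. It is tight up to logarithms in $|S|$, $H$, $p_\wedge$ and $\epsilon$ simultaneously.
- **Unbiasedness at constant cost forces instability (Theorem 2).** The properties that give the WSBZ upper bounds also give matching lower bounds. The stepsize ceiling $H^{-2}$, the offset $H^3$, the squared-error floor $\alpha H^4$ and the rate $H^5/k$ all have the right power of $H$.
- **Independent levels can diverge under (1) (Theorem 3).** Theorems 4.4 and 4.5 of WSBZ therefore fail for the algorithm as printed. We identify the step responsible and a change that restores it.

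The first two examples violate (1). They show that the two improvements suggested by WSBZ cannot be had together. They do not determine the exponent under (1).

### 1.2 Related Work

Later analyses of DR $Q$-learning with mini-batches (S. Wang et al., 2023b) and truncated MLMC (Y. Wang et al., 2024) improve the dependence on $p_\wedge$ and $\delta$ but keep $H^5$. The latter needs no radius restriction. Variance reduction, which reuses samples across iterations, gives $H^4$ for small radii (S. Wang et al., 2023b). Model-based methods achieve $\tilde O(|S||A|H^4p_\wedge^{-1}\epsilon^{-2})$, which is minimax optimal at the worst radius (Shi and Chi, 2022; Y. Wang et al., 2026). We know of no earlier lower bound for DR $Q$-learning with exponent above 4. Jiao and Li (2026), studying total variation balls, expect robust $Q$-learning to lose a factor $H$. Theorem 1 proves such a loss for KL balls.

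The closest earlier result is the $H^4$ lower bound of Li et al. (2021) for classical $Q$-learning with constant or rescaled linear stepsizes. From it we take the idea that a tie converts noise into bias; see also Zhang et al. (2024) and S. Wang (2026). Transitions whose good outcome the adversary can almost remove appear in the $\chi^2$ lower bound of Shi et al. (2023).

For abstract stochastic approximation, specially designed multiplicative noise can produce heavy tails (Chen et al., 2023) and, for nonexpansive maps, divergence (Tamizholi et al., 2026). In Theorem 2 the noise is forced by unbiasedness. Its proof adapts the smoothed-norm Lyapunov method of Chen et al. (2020) to lower bounds.

## 2 Distributionally Robust Formulation

Consider a finite Markov decision process (MDP) with transition laws $p_{s,a}$, deterministic rewards $r(s,a)\in[0,1]$ and discount factor $\gamma$. Let $p_\wedge$ be the smallest positive transition probability. Write $q[V]=\sum_s q(s)V(s)$ and $\mathrm{sp}(V)=\max V-\min V$, and set
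$$\rho(\mu,V)=\min\{q[V]:D_{\rm KL}(q\|\mu)\le\delta\}.$$
With $v(Q)(s)=\max_aQ(s,a)$, the DR Bellman operator is
$$\mathcal T(Q)(s,a)=r(s,a)+\gamma\rho(p_{s,a},v(Q)).$$
It is a $\gamma$-contraction in the sup norm (Iyengar, 2005), and we denote its fixed point by $Q^*$. Strong duality (Hu and Hong, 2013) gives
$$\rho(\mu,V)=\sup_{\beta>0}\{-\beta\log\mu[e^{-V/\beta}]-\beta\delta\}.\tag{2}$$
When there is one action, we omit it from the notation.

## 3 $Q$-Learning in Distributionally Robust RL

We study the synchronous recursion
$$Q_0=0,\qquad Q_{k+1}=(1-\alpha_k)Q_k+\alpha_k\widehat{\mathcal T}_k(Q_k),\tag{3}$$
with deterministic stepsizes $\alpha_k\in[0,1]$ and integrable estimates. Its error is $e_k=\mathbb E\|Q_k-Q^*\|_\infty$. A lower bound on $e_k$ also bounds the root mean square error used by WSBZ.

### 3.1 The MLMC Estimator

Fix $g\in(1/2,3/4)$. Draw a level $N$ with $\mathbb P(N=l)=\pi_l:=g(1-g)^l$ for $l\ge0$, and then $2^{N+1}$ samples $s_i'\sim\mu$. Let $\mu^O,\mu^E$ be the empirical laws of the odd and even samples. Define
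$$\widehat\rho=V(s_1')+\frac{\Delta_N}{\pi_N},\qquad \Delta_N=\rho\Big(\frac{\mu^O+\mu^E}2,V\Big)-\frac{\rho(\mu^O,V)+\rho(\mu^E,V)}2 .$$
WSBZ use $\widehat{\mathcal T}=r+\gamma\widehat\rho$, with an independent level for each $(s,a)$. One may instead share one level among all pairs. The estimator remains valid outside (1).

**Proposition 1.** *We always have $\Delta_N\le0$, and the expected sample size is $2g/(2g-1)$. If $\mu(E)\ne e^{-\delta}$ for every $E\subseteq S$, then for all $V$,*
$$\mathbb E\widehat\rho=\rho(\mu,V),\qquad \mathrm{Var}(\widehat\rho)\le C(\mu,\delta,g)\,\mathrm{sp}(V|_{\mathrm{supp}\,\mu})^2 .$$

### 3.2 Local Estimators

**Definition 1.** The estimators in (3) are *local* if $\widehat{\mathcal T}_k(Q)(s,a)=r(s,a)+\gamma\widehat\rho_k(s,a)$, where $\widehat\rho_k(s,a)$ is computed as follows. A routine draws fresh samples $s_i'\sim p_{s,a}$ and observes the pairs $(s_i',v(Q)(s_i'))$. It decides when to stop and what to output from these observations and a random seed. The routine may depend on $(k,s,a)$, and the seed may be shared by all routines.

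A run has *upward bias at most $b\ge0$* if $\mathbb E[\widehat{\mathcal T}_k(Q_k)-\mathcal T(Q_k)]\le b$ in every coordinate and iteration.

The MLMC, truncated MLMC and mini-batch estimators are all local. A bias $b$ can move the fixed point by $Hb$, so the natural requirement for accuracy $\epsilon$ is $b\le\epsilon/H$.

## 4 Algorithm Complexity

The instances are constructed in Section 5, and the proofs are in the appendices.

### 4.1 A Lower Bound for All Local Estimators

**Theorem 1.** *Let $\delta>0$, $H\ge32(\delta+1/\delta)$ and $|S|\ge7H$. There is a family of one-action MDPs on $S$ with the following property. Choose any $T$, stepsizes and local estimators. Suppose that on every member of the family, the first $T$ iterations use at most $n$ samples in expectation, have upward bias at most $b$, and give $e_T\le\epsilon$. Then, for an absolute constant $c>0$,*
$$\epsilon+Hb\ \ge\ c\min\{1,\sqrt\delta\}\,\min\left\{H,\ \frac{H^{5/2}}{\delta+\log H}\sqrt{\frac{(e^\delta-1)|S|}{n}}\right\}.$$
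*If $\delta\ge1$, every member has $e^{-\delta-1}\le p_\wedge\le e^{-\delta}$.*

In particular, let $\delta\ge1$, $b\le\epsilon/H$ and $\epsilon\le c'H$ for a small absolute constant $c'$. Then
$$n=\Omega\left(\frac{|S||A|H^5}{p_\wedge\,\epsilon^2\log^2(H/p_\wedge)}\right).$$
Phased value iteration (Kearns and Singh, 1999) matches this bound.

**Proposition 2.** *Let $\delta\ge1$ and $\epsilon\le H/2$. With $\alpha_k\equiv1$ and a suitable batch size, the mini-batch estimator achieves $e_T\le\epsilon$ and $b\le\epsilon/H$ using $\tilde O(|S||A|H^5p_\wedge^{-1}\epsilon^{-2})$ samples.*

### 4.2 Instability of Unbiased Estimators

We now allow nonlocal estimators. An estimator may read all of $Q$ and sample adaptively from all states. It may also be selected using the past, provided that the selected procedure, run on fresh samples, satisfies the next assumption.

**Assumption 1.** For every $Q$, the estimator uses at most $B$ samples in expectation, and
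$$\mathbb E\widehat{\mathcal T}(Q)=\mathcal T(Q),\qquad \mathbb E\|\widehat{\mathcal T}(Q)-\mathcal T(Q)\|_\infty^2\le\sigma^2(1+\mathrm{sp}(Q)^2).$$

For comparison, fix $\sigma$ and $|S||A|$. The results of Chen et al. (2020), as applied in Appendix C of WSBZ, then give two upper bounds on the mean square error. For $\alpha_k\equiv\alpha\le cH^{-2}$, its limit superior is $O(\alpha H^4)$. For $\alpha_k=4H/(k+K)$ with $K=CH^3$, it is $\tilde O(H^5/(k+K))$.

**Theorem 2.** *For each $\delta>0$ there are two MDPs $\mathcal M,\mathcal M'$ with three states and one action, whose transitions and rewards do not depend on $\gamma$, with the following property. Suppose Assumption 1 holds on both. There are $c,C>0$, depending only on $(\delta,\sigma,B)$, such that for $H\ge C$ the recursion on $\mathcal M$ satisfies:*

*(a) For every stepsize sequence and $T\ge1$, $\ e_T\ge c\min\{H,\sqrt{H^5/T}\}$.*

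*(b) If $\alpha_k\equiv\alpha>0$, then $\liminf_k e_k\ge c\sqrt\alpha H^2$. If also $\alpha\ge CH^{-2}$, then $\liminf_k k^{-1}\log e_k\ge c\alpha^{3/2}$.*

*(c) If $\alpha_k=aH/(k+K)$ with $1\le a\le4$ and $K\ge aH$, then $e_k\le cH$ requires*
$$k\ge cK\exp\big(c\sqrt{H^3/K}\big).$$

*(d) The MLMC estimator, with independent or shared levels, satisfies Assumption 1 on both MDPs. For it, with constants depending only on $(\delta,g)$, every constant stepsize in $[CH^{-2},c]$ gives $\min_sQ_k(s)\to-\infty$ exponentially fast, almost surely.*

*Remark.* The choice $a=1$, $K=H$ gives $\alpha_k=1/(1+(1-\gamma)k)$, the stepsize in the experiments of WSBZ. It has polynomial complexity for classical $Q$-learning (Wainwright, 2019). Here it needs $e^{\Omega(H)}$ iterations. More generally, polynomial complexity requires $K=\Omega(H^3/\log^2H)$.

### 4.3 Divergence under the Radius Restriction

**Theorem 3.** *Let $\delta=\log(4/3)$, $\gamma\ge0.99$ and $g\in[5/8,3/4)$. There is $c=c(g)>0$ such that, for every sufficiently large $d=2^L$, some one-action MDP with $2d$ states and $p_\wedge=1/2$ has the following property. Run (3) with the MLMC estimator and independent levels. If $k\ge2$ and $d^{-1/200}\le\alpha_j\le1/2$ for all $j<k$, then*
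$$e_k\ge c\,d^{1/100}\prod_{j=2}^{k-1}\Big(1+\frac{\alpha_j}{200}\Big)-H.$$
*For every constant stepsize in $[d^{-1/200},c/L]$, $\ \min_sQ_k(s)\to-\infty$ almost surely.*

*Remark.* These instances satisfy (1), and $g=5/8$ is the value WSBZ use. For fixed $\gamma$ and $\epsilon$, their constant stepsize is of order $L^{-3}$, so it diverges. Their rescaled linear stepsize has $K$ of order $L^3$. It therefore needs at least $d^{1/200}$ iterations, rather than a power of $\log d$.

The cause is the identity
$$\mathbb E\max_{s,a}(\Delta_{s,a,N}/\pi_N)^2=\sum_l\pi_l^{-1}\,\mathbb E\max_{s,a}\Delta_{s,a,l}^2,$$
on which their Proposition 4.3 rests. It requires one level shared by all pairs, whereas their Algorithm 1 draws levels inside the loop over pairs. Sharing the level restores this step. Our example needs a very large $d$ and says nothing about small problems.

## 5 Hard MDP Instances

Each instance has an absorbing state $o$ with reward 1, so $Q^*(o)=H$. Unspecified rewards are 0. We write $\mathrm{kl}$ for the divergence between Bernoulli laws.

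### 5.1 A Chain of Ties

For $f\in[1/(2H),1/H]$, let $p(f)\in(f,1)$ solve $\mathrm{kl}(f,p(f))=\delta$. The adversary can reduce the probability $p(f)$ to $f$ and no further.

Put $m=\lceil H\rceil$ and choose $f_0,\dots,f_{2m-1}$ in this interval. The chain consists of $o$, an absorbing state $z_{2m}$, and the following states for $0\le j<2m$:

- $z_j$ moves to $u_j$ or $w_j$ with equal probability.
- $u_j$ moves to $o$ with probability $p(f_j)$, and otherwise to $z_{j+1}$.
- $w_j$ moves to $z_{j+1}$ and has reward $\gamma f_jG_{j+1}$, where $G_j=H-Q^*(z_j)$.

The rewards are defined backward from $G_{2m}=H$. They give
$$H-Q^*(u_j)=H-Q^*(w_j)=1+\gamma(1-f_j)G_{j+1}.$$
Since $1-f_j\ge\gamma$ and $1+\gamma^2H/2\ge H/2$, induction shows that $H/2\le G_j\le H$. In particular, all rewards lie in $[0,1]$.

A member of the family in Theorem 1 consists of $\lfloor|S|/(6m+2)\rfloor\ge|S|/(14H)$ disjoint chains, each with its own parameters. The remaining states are absorbing.

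Estimation noise at $u_j$ breaks the tie with $w_j$. The adversary at $z_j$ then favors the smaller estimate, and these losses accumulate along the chain.

### 5.2 A Three-State Loop

Fix $0<p<1-e^{-\delta}$ such that none of $p$, $(1-p)/2$, $(1+p)/2$ equals $e^{-\delta}$. The states are $o,1,2$. In $\mathcal M$, states 1 and 2 both have transition law
$$\mu=\Big(p,\frac{1-p}2,\frac{1-p}2\Big).$$
The adversary can avoid $o$ entirely, so $Q^*=(H,0,0)$. The MDP $\mathcal M'$ differs only in that state 1 moves to $o$ surely.

Here the noise is proportional to the gap between $Q(o)$ and the other two values. The adversary converts this noise into a larger gap, which produces more noise.

### 5.3 A Binary Tree

Take a complete binary tree of depth $L$ together with $o$. Each internal node moves to a uniformly chosen child. Each leaf moves to the root or to $o$ with equal probability. In a typical iteration some leaf draws a high level and receives a large negative correction, which the adversary carries back to the root.

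## 6 Conclusion

Without a radius restriction, the optimal worst-case complexity of DR $Q$-learning with nearly unbiased local estimators is $\tilde\Theta(|S||A|H^5p_\wedge^{-1}\epsilon^{-2})$ over radii $\delta\ge1$. Reaching the minimax rate requires leaving this class, for example by reusing samples. Unbiased estimators of bounded variance and cost also need the small stepsizes prescribed by stochastic approximation theory. Our lower bounds concern the last iterate of (3) and do not cover projections or data-dependent stepsizes.

# Appendices

## A Notation and Preliminary Remarks

We write $\mathbb E_k$ for expectation given the history that determines $Q_k$. Constants $c,C$ may change from line to line. We use the standard bound
$$\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\quad\text{and in particular}\quad \mathrm{kl}\Big(\frac{1+\theta}2,\frac12\Big)\le\theta^2.\tag{4}$$

**Final window.** If $\sum_{k<T}\alpha_k>H/2$, let $W=[k_0,T)$ be the longest final interval whose stepsizes sum to at most $H/2$. This sum exceeds $H/2-1$, and $\prod_{k\in W}(1-\alpha_k/H)\ge1/2$.

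**Almost sure growth.** Let $R\ge1/4$ have mean $\bar R\ge1$. The identity $1/R=1/\bar R-(R-\bar R)/\bar R^2+(R-\bar R)^2/(\bar R^2R)$ gives
$$\mathbb E[1/R]\le1/\bar R+4\,\mathrm{Var}(R).\tag{5}$$
Suppose a positive sequence with deterministic $\Psi_1$ satisfies $\mathbb E_k[\Psi_k/\Psi_{k+1}]\le1-c$. Then $\mathbb E[1/\Psi_k]$ decays geometrically. By Markov's inequality and Borel–Cantelli, $\Psi_k$ grows exponentially almost surely.

**Positivity for MLMC.** On the instances of Sections 5.2 and 5.3, put $x_k(s)=Q_k(o)-Q_k(s)$. We have $0\le Q_k(o)\le H$. Since $\Delta_N\le0$, for $s\ne o$,
$$x_{k+1}(s)=(1-\alpha_k)x_k(s)+\alpha_k\big(1+\gamma x_k(s_1')+\gamma|\Delta_N|/\pi_N\big).\tag{6}$$
By induction, $x_k\ge0$ and $x_{k+1}(s)\ge(1-\alpha_k)x_k(s)+\alpha_k$.

## B Proof of Theorem 1

Put $\theta=\min\{1,\sqrt\delta\}$ and $I=44(\delta+\log H)^2/(e^\delta-1)$. The following lemma, proved in Appendix F, includes the claim about $p_\wedge$.

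**Lemma 1.** *We have $e^{-\delta-1}\le1-p(f)\le e^{-\delta}$. Let $f$ be uniform on $[1/(2H),1/H]$. Let $\hat f$ be computed from independent side information and sequentially drawn $\mathrm{Bernoulli}(p(f))$ samples, whose expected number, averaged over $f$, is at most $\bar n$. Then*
$$\mathbb E|\hat f-f|\ge\mathcal R(\bar n):=\tfrac1{16}\min\{(2H)^{-1},(\bar nI)^{-1/2}\}.$$

Give all parameters $f_j$ independent uniform priors. Some chain receives at most $14Hn/|S|$ samples in prior expectation. We work on this chain.

**Step 1: broken ties accumulate.** First fix the parameters. Define
$$Y_k=\mathbb E[Q^*-Q_k]+Hb,\qquad D_k^j=Q_k(u_j)-Q_k(w_j).$$
If $q_s$ attains $\rho(p_s,Q^*)$, then $Q^*(s)-\mathcal T(Q)(s)\ge\gamma q_s[Q^*-Q]$ for all $Q$. Since $Hb-b=\gamma Hb$,
$$Y_{k+1}(s)\ge(1-\alpha_k)Y_k(s)+\alpha_k\gamma q_s[Y_k].\tag{7}$$
Thus $Y_k\ge0$. If $\sum_{k<T}\alpha_k\le H/2$, then (7) gives $\epsilon+Hb\ge Y_T(o)\ge H/2$, and we are done. Otherwise the window $W$ is defined.

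By (4), the adversary at $z_j$ can put mass $(1+\theta)/2$ on either successor. Hence
$$\mathcal T(Q_k)(z_j)\le\frac\gamma2\big(Q_k(u_j)+Q_k(w_j)-\theta|D_k^j|\big).$$
For $j<2m$, put
$$y_k(2j)=Y_k(z_j),\qquad y_k(2j+1)=\frac{Y_k(u_j)+Y_k(w_j)}2,\qquad h_k(2j)=\frac\theta4\,\mathbb E|D_k^j|.$$
Set all other entries of $y_k$ and $h_k$ to zero. Using the bound at $z_j$, (7) at $u_j$ and $w_j$, and $1-f_j\ge\gamma$, we get for every $i\ge0$
$$y_{k+1}(i)\ge(1-\alpha_k)y_k(i)+\alpha_k\gamma^2y_k(i+1)+\alpha_kh_k(i).$$
Let $R_k$ be a sum of independent $\mathrm{Bernoulli}(\alpha_l)$ variables over $k<l<T$. Unrolling gives
$$y_T(i)\ge\sum_{k<T}\alpha_k\,\mathbb E\big[\gamma^{2R_k}h_k(i+R_k)\big].$$
For $k\in W$, Markov's inequality gives $\mathbb P(R_k\le m)\ge1/2$. Also $\gamma^{2m}\ge1/16$. Now sum over $0\le i<4m$. When $R_k\le m$, the index $i+R_k$ takes every value $2j$ with $m\le j<2m$. Since $y_T(i)\le\epsilon+Hb$,
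$$4m(\epsilon+Hb)\ge\frac\theta{128}\sum_{j=m}^{2m-1}\sum_{k\in W}\alpha_k\,\mathbb E|D_k^j|.\tag{8}$$
From now on, expectations include the prior. Averaging preserves (8).

**Step 2: maintaining a tie requires samples.** Fix $j$ and times $t<t'$ with $\sum_{t\le k<t'}\alpha_k\ge1$. Put
$$\Pi=\prod_{t\le k<t'}(1-\alpha_k)\le e^{-1},\qquad c_k=\alpha_k\prod_{k<l<t'}(1-\alpha_l).$$
Then $\sum_{t\le k<t'}c_k=1-\Pi$, and (3) gives
$$D_{t'}^j-\Pi D_t^j=(1-\Pi)\gamma G_{j+1}(\hat f-f_j),\qquad \hat f:=\frac{\sum_{t\le k<t'}c_k\big(\widehat\rho_k(u_j)-\widehat\rho_k(w_j)\big)}{(1-\Pi)G_{j+1}}.$$

Take as side information the seed together with the parameters and sample streams of all layers after $j$. This is independent of $f_j$ and of the sample stream at $u_j$. By locality, it determines $G_{j+1}$ and all values $Q_k(o)$, $Q_k(z_{j+1})$ and $\widehat\rho_k(w_j)$. Thus $\hat f$ depends only on the side information and the samples drawn at $u_j$ during $[t,t')$. If their expected number is at most $\bar n$, Lemma 1 and $G_{j+1}\ge H/2$ give
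$$\mathbb E|D_t^j|+\mathbb E|D_{t'}^j|\ge\frac H4\,\mathcal R(\bar n).\tag{9}$$

**Step 3: summing over time.** Split $W$ greedily into consecutive blocks with stepsize sums in $[1,2)$, discarding the remainder. Since $H\ge64$, these blocks form $J\ge H/24$ disjoint consecutive triples.

There are $mJ$ pairs consisting of a layer $m\le j<2m$ and a triple. For at least half of them, the expected number of samples at $u_j$ during the triple is at most
$$\frac{2\cdot14Hn}{|S|\,mJ}\le\bar n:=\frac{672\,n}{|S|H}.$$
For such a pair, choose $t$ and $t'$ to minimize $\mathbb E|D_k^j|$ over the first and third blocks, respectively. The middle block ensures that (9) applies. Each block has stepsize sum at least 1, so the pair contributes at least $H\mathcal R(\bar n)/4$ to the double sum in (8). Hence $\epsilon+Hb\ge c\theta H^2\mathcal R(\bar n)$, which is the claim. ∎

## C Proof of Theorem 2

For $Q\in\mathbb R^3$, define
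$$X=Q(o)-\frac{Q(1)+Q(2)}2,\qquad D=\frac{Q(1)-Q(2)}2.$$
In this appendix, let $\theta=\min\{1,\sqrt{\delta+\log(1-p)}\}$ and $\kappa=\theta/8$. By (4), both laws $(0,\frac{1\pm\theta}2,\frac{1\mp\theta}2)$ lie in the ball around $\mu$. Therefore
$$Q(o)-\rho(\mu,Q)\ge X+\theta|D|.\tag{10}$$
For $0<\lambda\le1/4$, define
$$\Phi=\sqrt{\lambda^2X^2+D^2},\qquad\Psi=X+\kappa\Phi.$$
A subscript $k$ denotes evaluation at $Q_k$. The key estimate is proved in Appendix F.

**Lemma 2.** *There is $c_0=c_0(\delta,\sigma,B)\in(0,1]$ such that, for $H\ge2$,*
$$\mathbb E_k\Psi_{k+1}\ge(1-\alpha_k/H+\eta_k)\Psi_k+(1-\lambda)\alpha_k,\qquad \eta_k:=c_0\alpha_k\min\{\lambda,\alpha_k/\lambda\}.$$

Put $\psi_k=\mathbb E\Psi_k$ and $P_k=\prod_{j<k}(1-\alpha_j/H)$. Unbiasedness gives $\ell_k:=\mathbb EQ_k(o)=H(1-P_k)$. By Lemma 2, the excess $\xi_k=\psi_k-(1-\lambda)\ell_k$ satisfies
$$\xi_0=0,\qquad\xi_{k+1}\ge(1-\alpha_k/H)\xi_k+\eta_k\psi_k.\tag{11}$$
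By induction, $\psi_k\ge(1-\lambda)\ell_k\ge0$. The function $\Psi$ is 3-Lipschitz in the sup norm, and $\Psi(Q^*)\le(1+\lambda)H$. Hence
$$e_k\ge HP_k,\qquad\psi_k\le(1+\lambda)H+3e_k,\qquad\xi_k\le2\lambda H+4e_k.\tag{12}$$

**Part (a).** We may assume $e_T<H/8$. Then $P_T<1/8$, so $W$ is defined and $T>H/2$. Take $\lambda^2=H/(32T)$. For $k\in W$ we have $P_k\le1/4$, and so $\psi_k\ge H/2$.

The steps with $\alpha_k<\lambda^2$ have total size at most $H/32$. All other steps have $\eta_k=c_0\lambda\alpha_k$. Thus $\sum_{k\in W}\eta_k\ge c_0\lambda H/4$, and (11) gives $\xi_T\ge c_0\lambda H^2/16$. For $H\ge64/c_0$, (12) yields $e_T\ge c_0\lambda H^2/128$.

**Part (b).** Take $\lambda=\sqrt\alpha/4$, so that $\eta_k=c_0\lambda\alpha$. Since $\ell_k\to H$, (11) gives $\liminf\xi_k\ge\frac34c_0\lambda H^2$. The first claim follows from (12). If $\alpha\ge64/(c_0H)^2$, Lemma 2 gives
$$\psi_{k+1}\ge(1+c_0\alpha^{3/2}/8)\psi_k+3\alpha/4,$$
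and the second claim also follows from (12).

**Part (c).** Take $\lambda^2=H/(16K)$ and $K'=\lceil K\rceil$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we have
$$P_k\ge e^{-1}\big(K/(k+K)\big)^8.$$
For $k<2K'$ we have $k+K\le4K$. By (12), $e_k\le cH$ with $c$ small therefore forces $k\ge2K'$.

For $j<2K'$ we also have $\alpha_j\ge H/(4K)\ge\lambda^2$. Consequently $\ell_{K'}\ge H/5$ and $\sum_{K'\le j<2K'}\eta_j\ge c_0\lambda H/4$. Since $1-\alpha_j/H+\eta_j\ge(1-\alpha_j/H)e^{\eta_j/2}$, Lemma 2 gives
$$\psi_k\ge\tfrac3{20}H\,e^{c_0\lambda H/8}P_k\qquad(k\ge2K').$$
If $e_k\le cH$, then $\psi_k\le2H$. Combining these bounds with the lower bound on $P_k$ proves the claim.

**Part (d).** Proposition 1 and the choice of $p$ verify Assumption 1. We may bound the squared sup norm by the sum over three coordinates, so dependence between the levels does not matter.

By (6), $|D_k|\le X_k\le\Psi_k\le2X_k$ and $\mathrm{sp}(Q_k)\le2X_k$. For $k\ge1$ and $\alpha\le1/2$, we also have $X_{k+1}\ge X_k/2>0$. Hence $R=\Psi_{k+1}/\Psi_k\ge1/4$.

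For $\alpha\ge CH^{-2}$, Lemma 2 gives $\mathbb E_kR\ge1+c\alpha^{3/2}$. Proposition 1 and the Lipschitz property of $\Psi$ bound the conditional variance of $R$ by $C\alpha^2$. By (5),
$$\mathbb E_k[1/R]\le1-c\alpha^{3/2}+C\alpha^2.$$
This is below 1 for small $\alpha$, so $\Psi_k$ and $X_k$ grow exponentially almost surely. Since $Q_k(o)\le H$, the claim follows. ∎

## D Proof of Theorem 3

Let $\phi(p)=\max\{q:\mathrm{kl}(q,p)\le\delta\}$. Since $\mathrm{kl}(0.85,1/2)<0.271<\delta<\log2$, we have $0.85<\phi(1/2)<1$. Let $s_0$ be the root, put $\zeta=0.83$, and define
$$\Psi_k=\max_{s_0,\dots,s_L}\ \sum_{j=0}^L\zeta^jx_k(s_j),$$
where the maximum is over root-to-leaf paths. Then $\Psi_k\le6\max_sx_k(s)$, so $\mathbb E\Psi_k\le6(H+e_k)$. For $k\ge1$, (6) gives $R:=\Psi_{k+1}/\Psi_k\ge1/2$.

**A large correction at some leaf.** Near $p=1/2$, the function $\phi$ is smooth and satisfies $\mathrm{kl}(\phi(p),p)=\delta$. Differentiating twice gives
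$$\phi''\log\frac{\phi(1-p)}{p(1-\phi)}=-\frac1\phi\Big(\phi'-\frac\phi p\Big)^2-\frac1{1-\phi}\Big(\phi'-\frac{1-\phi}{1-p}\Big)^2.$$
As $\phi>p$, the squares cannot both vanish. Thus $\phi''(1/2)<0$.

At a leaf with level $l$, let $a,a'$ be the frequencies of the root in the two half-samples. Then
$$|\Delta_l|=x_k(s_0)\Big[\phi\Big(\frac{a+a'}2\Big)-\frac{\phi(a)+\phi(a')}2\Big].$$
By the central limit theorem, with probability at least $c_1>0$ both frequencies are near $1/2$ and $|a-a'|\ge2^{-l/2}$, for all large $l$. On this event $|\Delta_l|\ge c\,2^{-l}x_k(s_0)$.

Write $\pi_l=g2^{-\tau l}$, where $\tau\ge\log_2(8/3)$. Choose the largest $l$ with $c_1\pi_ld\ge2$. The $d$ leaves are conditionally independent. Hence, with probability at least $1-e^{-2}>3/4$, some leaf has
$$|\Delta_N|/\pi_N\ge c\,d^{1-1/\tau}x_k(s_0).$$
Since $\zeta\,2^{1-1/\tau}\ge0.83\times1.225>2^{1/50}$, (6) implies that, with conditional probability at least $3/4$,
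$$\Psi_{k+1}\ge c\,\alpha_kd^{1/50}x_k(s_0).\tag{13}$$

**Case 1: $x_k(s_0)>\Psi_k/202$.** For large $d$, (13) gives $R\ge4$ with probability at least $3/4$. Therefore $\mathbb E_kR\ge3$ and $\mathbb E_k[1/R]\le3/4$.

**Case 2: $x_k(s_0)\le\Psi_k/202$.** Fix a path attaining $\Psi_k$. Let $\tilde R\,\Psi_k$ be its weighted sum at time $k+1$, so that $R\ge\tilde R\ge1/2$. Unbiasedness and $x_k\ge0$ give, for $j<L$,
$$\mathbb E_kx_{k+1}(s_j)\ge(1-\alpha_k)x_k(s_j)+0.85\,\gamma\,\alpha_kx_k(s_{j+1}).$$
Since $0.85\gamma/\zeta\ge1.01$,
$$\mathbb E_k\tilde R\ge1-\alpha_k+1.01\,\alpha_k\big(1-x_k(s_0)/\Psi_k\big)\ge1+\alpha_k/200.$$
The span of $x_k$ over the successors of $s_j$ is at most $\zeta^{-j-1}\Psi_k$. By Proposition 1 and independence across states, the conditional variance of $\tilde R$ is at most $CL\alpha_k^2$. If $\alpha_k\le c/L$, then (5) gives $\mathbb E_k[1/R]\le1-\alpha_k/400$.

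In both cases $\mathbb E_kR\ge1+\alpha_k/200$. Also $x_1(s_0)=\alpha_0$, so (13) gives $\mathbb E\Psi_2\ge cd^{1/100}$. This proves the bound on $e_k$. For a constant stepsize $\alpha\le c/L$, both cases give $\mathbb E_k[1/R]\le1-\alpha/400$. Hence $\Psi_k\to\infty$ almost surely, and so $\min_sQ_k(s)\to-\infty$. ∎

## E Proof of Propositions

### E.1 Proof of Proposition 1

Joint convexity of the KL divergence makes $\rho(\cdot,V)$ convex, so $\Delta_N\le0$. The expected sample size is a geometric sum. For the remaining claims we combine the second-derivative calculation of WSBZ with a compactness argument.

Restrict to the support of $\mu$. Choose a compact convex neighborhood $U$ of $\mu$ in the simplex on which every $\nu$ has full support and $\nu(E)\ne e^{-\delta}$ for all $E$. Define
$$v_0=\inf\{\mathrm{Var}_q(\log(q/\nu)):\nu\in U,\ D_{\rm KL}(q\|\nu)=\delta\}.$$
This is the infimum of a continuous function on a compact set. A zero would force $q=\nu(\cdot\mid E)$ with $\nu(E)=e^{-\delta}$. Hence $v_0>0$.

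Let $E=\arg\min V$. If $\mu(E)>e^{-\delta}$, then $\rho(\cdot,V)=\min V$ throughout $U$. Otherwise $\nu(E)<e^{-\delta}$ throughout $U$. Let $F$ be the objective in (2) with center $\nu$, and let $q\propto\nu e^{-V/\beta}$. Then $F_\beta=D_{\rm KL}(q\|\nu)-\delta$ decreases strictly from a positive value to $-\delta$. So $F$ has a unique maximizer $\beta>0$, at which $D_{\rm KL}(q\|\nu)=\delta$.

Put $\chi=\log(q/\nu)$. Along the line $\nu(1+th)$ with $\nu[h]=0$, we have at $t=0$
$$F_{tt}=\beta q[h]^2,\qquad F_{t\beta}=\mathrm{Cov}_q(h,\chi)-q[h],\qquad F_{\beta\beta}=-\mathrm{Var}_q(\chi)/\beta.$$
The implicit function theorem and the Cauchy–Schwarz inequality give
$$0\le\frac{d^2\rho}{dt^2}=F_{tt}-\frac{F_{t\beta}^2}{F_{\beta\beta}}\le\beta\|h\|_\infty^2(3+2/v_0).$$
Moreover, $\beta^2v_0\le\mathrm{Var}_q(V)\le\mathrm{sp}(V)^2$. Therefore, when $\mu^O,\mu^E\in U$,
$$|\Delta_l|\le C\,\mathrm{sp}(V)\big(\|\mu^O-\mu\|_\infty^2+\|\mu^E-\mu\|_\infty^2\big).$$
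After enlarging $C$, this also holds when either law lies outside $U$, because $|\Delta_l|\le\mathrm{sp}(V)$.

Fourth moments of empirical frequencies now give $\mathbb E\Delta_l^2\le C\,\mathrm{sp}(V)^24^{-l}$. The variance bound follows since $\sum_l4^{-l}/\pi_l<\infty$ for $g<3/4$. Finally, $\mathbb EV(s_1')+\sum_l\mathbb E\Delta_l$ converges absolutely. It telescopes to $\rho(\mu,V)$ because $\rho(\cdot,V)$ is bounded and continuous at $\mu$. ∎

### E.2 Proof of Proposition 2

Let $\hat p$ be the empirical law of $B$ samples from $p$, and put $\eta=\max_{s\in\mathrm{supp}\,p}|\hat p(s)/p(s)-1|$. If $\eta\le1/2$, the divergences of any $q$ on this support from $p$ and from $\hat p$ differ by at most $2\eta$. A law feasible for one center thus becomes feasible for the other after mixing in the latter center with weight $2\eta/(\delta+2\eta)\le2\eta$. Hence
$$|\rho(\hat p,V)-\rho(p,V)|\le\min\{1,2\eta\}\,\mathrm{sp}(V).$$
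This also holds trivially for $\eta>1/2$.

The iterates stay in $[0,H]$. By the Chernoff and union bounds, for $t\le1$,
$$\mathbb P\big(\max_{s,a}\eta_{s,a}>t\big)\le2|S||A|p_\wedge^{-1}e^{-Bp_\wedge t^2/3}.$$
Taking $B=\lceil CH^4\log(2|S||A|/p_\wedge)/(p_\wedge\epsilon^2)\rceil$ gives $\mathbb E\|\widehat{\mathcal T}_k(Q_k)-\mathcal T(Q_k)\|_\infty\le\epsilon/(2H)$. This bounds the bias, and contraction gives $e_T\le\gamma^TH+\epsilon/2$. Take $T=\lceil H\log(2H/\epsilon)\rceil$. ∎

## F Proof of Technical Lemmas

### F.1 Proof of Lemma 1

Write $p=p(f)$. Since $\mathrm{kl}(0,p)>\mathrm{kl}(f,p)=\delta$, we have $p>1-e^{-\delta}$. The assumption on $H$ then gives $p\ge2f$. Also
$$\delta\ge-\log2+(1-f)\log\frac1{1-p},$$
which gives $1-p\ge e^{-\delta-1}$ because $(\delta+1)/H<1-\log2$. Implicit differentiation yields
$$0<p'(f)=\frac{p(1-p)}{p-f}\log\frac{p(1-f)}{f(1-p)}\le4e^{-\delta}(\delta+\log H).$$
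With (4) and $16e<44$, this gives $\mathrm{kl}(p(f),p(f'))\le I(f-f')^2$.

Put $a=1/(2H)$ and $h=\frac12\min\{a,(\bar nI)^{-1/2}\}$. Let $R(f)$ and $n(f)$ be the risk and the expected sample size at $f$. By the chain rule for stopped samples, the divergence between the observations under $f$ and under $f+h$ is at most $n(f)Ih^2$. The two-point inequality and Pinsker's inequality give
$$R(f)+R(f+h)\ge h\big(1-h\sqrt{n(f)I/2}\big).$$
Average over $f\in[a,3a/2]$. The average of $n(f)$ there is at most $2\bar n$, so the right side averages to at least $h/2$. The left side averages to at most $4\,\mathbb E|\hat f-f|$. Hence $\mathbb E|\hat f-f|\ge h/8$. ∎

### F.2 Proof of Lemma 2

Condition on the past and drop the index $k$. Let $\bar X,\bar D$ be the conditional means of $X_{k+1},D_{k+1}$. Since $\mathcal T(Q)(1)=\mathcal T(Q)(2)$, and by (10),
$$\bar D=(1-\alpha)D,\qquad\bar X\ge(1-\alpha/H)X+\alpha(1+4\kappa|D|).$$
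The function $\Psi$ is positively homogeneous, has slope at least $1-\lambda/8$ in $X$, and is $\kappa$-Lipschitz in $D$. Put $\bar\Phi=\Phi(\bar X,\bar D)$ and $\Gamma=\mathbb E_k\Phi_{k+1}-\bar\Phi$, which is nonnegative by convexity. Then
$$\mathbb E_k\Psi_{k+1}\ge(1-\alpha/H)\Psi+(1-\lambda/8)\alpha+\kappa\alpha|D|+\kappa\Gamma.$$
It suffices to prove
$$\tfrac78\lambda\alpha+\kappa\alpha|D|+\kappa\Gamma\ge c_0\alpha\min\{\lambda,\alpha/\lambda\}\Psi.\tag{14}$$
We use $\Psi\le2X_++|D|$, where $X_+=\max\{X,0\}$.

**Case 1: $|D|\ge\lambda X_+$.** Then $\Psi\le3|D|/\lambda$, so the second term in (14) suffices.

**Case 2: $|D|<\lambda X$ and $X<1$.** Then $\Psi\le3$, so the first term suffices.

**Case 3: $|D|<\lambda X$ and $X\ge1$.** Here
$$\Psi\le3X,\qquad \mathrm{sp}(Q)=X+|D|\le5X/4,\qquad X/2\le\bar X\le3X.$$
Put $t=\bar D/\bar X$, so that $|t|\le2\lambda\le1/2$. Consider the linear functional
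$$\mathcal L(V)=D(V)-tX(V)=-tV(o)+\tfrac{1+t}2V(1)-\tfrac{1-t}2V(2).$$
Let $Z=\mathcal L\big(\widehat{\mathcal T}(Q)-\mathcal T_{\mathcal M}(Q)\big)$. We first show that $\mathbb E_k|Z|\ge cX$.

Run the same estimator on the same input $Q$, with samples from $\mathcal M'$. The two Bellman operators differ only at state 1. By Assumption 1 and (10), $Z$ then has mean
$$\tfrac{1+t}2\,\gamma\,\big(Q(o)-\rho(\mu,Q)\big)\ge X/8$$
and variance at most $\frac94\sigma^2(1+\mathrm{sp}(Q)^2)\le6\sigma^2X^2$. Cantelli's inequality gives
$$\mathbb P_{\mathcal M'}(Z>X/16)\ge\omega:=(1+1536\sigma^2)^{-1}.$$
By Markov's inequality, with probability at least $\omega/2$ this event occurs using at most $2B/\omega$ samples.

Under $\mathcal M'$, every draw from state 1 equals $o$. Under $\mathcal M$, each such draw has probability $p$, and the other states have the same laws. The likelihood ratio on the event above is therefore at least $p^{2B/\omega}$. It follows that
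$$\mathbb P_{\mathcal M}(Z>X/16)\ge p^{2B/\omega}\,\omega/2,$$
which proves $\mathbb E_k|Z|\ge cX$.

Now decompose the vector $(\lambda X_{k+1},D_{k+1})$ into components parallel and orthogonal to its mean $(\lambda\bar X,\bar D)$. The parallel component has mean $\bar\Phi$. The orthogonal component equals
$$\frac{\lambda\bar X}{\bar\Phi}(D_{k+1}-tX_{k+1})=\frac{\lambda\bar X}{\bar\Phi}\,\alpha Z.$$
Since $\bar\Phi\le\sqrt5\,\lambda\bar X\le7\lambda X$, its mean absolute value $\nu$ is at least $c\alpha X$. Jensen's inequality for the Euclidean norm gives
$$\Gamma\ge\sqrt{\bar\Phi^2+\nu^2}-\bar\Phi\ge\tfrac13\min\{\nu,\nu^2/\bar\Phi\}\ge c\min\{\alpha,\alpha^2/\lambda\}X.$$
Together with $\Psi\le3X$, this proves (14). ∎
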